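\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\rls}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\KM}{\widehat{S}^{\mathrm{KM}}}

\begin{document}

\title[Convergence of self-consistency iterations]{A short proof that Efron's self-consistency iterations converge to the Kaplan--Meier estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ba\v{c}\'ak recently proved that Efron's self-consistency iterations, started from any survival function, converge to the Kaplan--Meier estimator uniformly before the last observed time. We derive this theorem from one identity: an iteration replaces each conditional survival probability by a weighted average of its current value and the corresponding Kaplan--Meier factor. The identity also yields a geometric rate of convergence.
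\end{abstract}

\maketitle

\section{Introduction}

The Kaplan--Meier estimator~\cite{kaplan-meier} of a survival function is defined as a product, but Efron~\cite{efron} found that it can also be described as a fixed point. Suppose that $m$ individuals are observed until times $t_1\le\dots\le t_m,$ and write $\delta_i=1$ if the $i$th observation ends with an event and $\delta_i=0$ if it is censored. Given a candidate survival function $\hS,$ we count the individuals surviving beyond a time~$t$ as follows. One with $t_i>t$ counts fully, one with an event at $t_i\le t$ does not count, and one censored at $t_i\le t$ counts with the conditional probability $\hS(t)/\hS(t_i).$ The candidate is \emph{self-consistent} if this count reproduces it, that is, if
\begin{equation}\label{eq:self}
 \hS(t)=e(t)+\frac1m\sum_{\substack{t_i\le t\\ \delta_i=0}}\frac{\hS(t)}{\hS(t_i)},
 \qquad\text{where } e(t)\coloneqq\frac1m\#\{i\colon t_i>t\}.
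\end{equation}
To solve this equation, Efron proposed choosing a survival function $\hS_1$ and computing
\begin{equation}\label{eq:iter}
 \hS_{k+1}(t)\coloneqq e(t)+\frac1m\sum_{\substack{t_i\le t\\ \delta_i=0}}\frac{\hS_k(t)}{\hS_k(t_i)},
 \qquad t\in\rls,\ k\in\nat.
\end{equation}

The solution of~\eqref{eq:self} on $(-\infty,t_m)$ was identified by Efron \cite[Theorem~7.1 and Corollary~7.1]{efron}, and again, by means of Volterra integral equations, by Strawderman and Baer~\cite{strawderman}. Whether the sequence~\eqref{eq:iter} has a limit is a separate question. The iteration is an instance of the EM algorithm~\cite{dlr}, and Mykland and Ren \cite[Theorem~6]{mykland-ren} used Wu's theory of that algorithm~\cite{wu} to obtain convergence for doubly censored data under additional assumptions.

For right-censored data and an arbitrary starting point, convergence was proved by Ba\v{c}\'ak \cite[Theorem~3.2]{bacak}. His proof is an induction over the observed times. At each of them, and again between them, it meets a recursion $s_{k+1}=a+b_ks_k$ with convergent coefficients $b_k.$ It excludes the cases $\lim b_k>1$ and $\lim b_k=1,$ and then obtains the convergence of $(s_k)$ from a perturbation estimate. A second induction identifies the limit.

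In this note we follow the \emph{ratios} of consecutive values of $\hS_k$ instead of the values themselves. Every iteration shrinks the distance from such a ratio to the corresponding Kaplan--Meier factor by at least a fixed proportion, whatever the other ratios do. Hence there is no need for an induction over time or for a perturbation estimate. Convergence, its uniformity, a rate and the form of the limit all come from the same computation, and we use none of the results cited above.

The closest predecessor of this computation that we know of is due to Gu, Fan and Yin \cite[Theorem~2 and Appendix~B]{gu}, who state the convergence of the same iteration. Their argument takes the existence of a limit for granted, and recovers the Kaplan--Meier factors by dividing the equations~\eqref{eq:self} at two consecutive times. What we add is that the same division, applied to~\eqref{eq:iter}, produces a weighted average and thereby proves that the limit exists.

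\section{Definitions and notation}\label{sec:definitions}

By a \emph{survival function} we mean a non-increasing right-continuous function $S\colon\rls\to[0,1]$ which tends to $1$ at $-\infty.$ It may or may not vanish at $+\infty.$ In \eqref{eq:self} and~\eqref{eq:iter} we use the customary convention $0/0=0,$ as in~\cite{strawderman}.

The data $(t_1,\delta_1),\dots,(t_m,\delta_m)$ are fixed and may contain ties of any kind. Let
\begin{equation*}
 \rho(u)\coloneqq\#\{i\colon t_i\ge u\},\qquad
 \eta(u)\coloneqq\#\{i\colon t_i=u,\ \delta_i=1\},\qquad
 c\coloneqq\#\{i\colon\delta_i=0\}
\end{equation*}
be the number at risk at time $u,$ the number of events at time $u,$ and the number of censored observations. The \emph{Kaplan--Meier estimator} is
\begin{equation*}
 \KM(t)\coloneqq\prod_{\substack{u\le t\\ \eta(u)>0}}\left(1-\frac{\eta(u)}{\rho(u)}\right),\qquad t\in\rls.
\end{equation*}

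The right-hand side of~\eqref{eq:iter} is the average of $m$ functions, the $i$th of which equals $1$ for $t<t_i$ and $(1-\delta_i)\hS_k(t)/\hS_k(t_i)$ for $t\ge t_i.$ These are survival functions whenever $\hS_k$ is one. Thus all iterates are survival functions, and since $\hS_{k+1}\ge e,$ we have
\begin{equation}\label{eq:positive}
 \hS_k=1\ \text{ on }(-\infty,t_1),\qquad \hS_k\ge\frac1m\ \text{ on }(-\infty,t_m),\qquad\text{for every }k\ge2.
\end{equation}

\section{The convergence theorem and examples}

We first recall, in a variant of \cite[Example~3.1]{bacak}, why the time domain has to be restricted.

\begin{exa}[Non-uniqueness in the tail]
Let $m=1$ and $\delta_1=0.$ Then \eqref{eq:self} is solved on $\rls$ by the function $e,$ and also by every survival function equal to $1$ at $t_1.$ Each of these solutions generates a constant sequence~\eqref{eq:iter}, so on $[t_m,\infty)$ the limit depends on the starting point.
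\end{exa}

The following statement is \cite[Theorem~3.2]{bacak}, supplemented with an error bound.

\begin{thm}[Convergence of the self-consistency iterations]\label{thm:main}
For every survival function $\hS_1,$ the sequence~\eqref{eq:iter} satisfies
\begin{equation}\label{eq:rate}
 \sup_{t<t_m}\left|\hS_k(t)-\KM(t)\right|\le m\left(\frac{c}{c+1}\right)^{k-2},\qquad k\ge3.
\end{equation}
In particular, it converges to the Kaplan--Meier estimator uniformly on $(-\infty,t_m).$ Moreover, a self-consistent estimator exists, and every survival function satisfying~\eqref{eq:self} on $(-\infty,t_m)$ equals $\KM$ there.
\end{thm}

\begin{proof}
\textbf{Step 1:} We write both functions as products. Fix $t<t_m.$ Let $u_1<\dots<u_n=t$ be the distinct values among $\min(t_1,t),\dots,\min(t_m,t),$ so that $n\le m,$ and choose any $u_0<u_1.$ For $j=1,\dots,n$ and $k\ge2$ put
\begin{equation*}
 p_{j,k}\coloneqq\frac{\hS_k(u_j)}{\hS_k(u_{j-1})},\qquad p_j\coloneqq1-\frac{\eta(u_j)}{\rho(u_j)}.
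\end{equation*}
These numbers are well defined, by \eqref{eq:positive} and because $\rho(u_j)\ge1,$ and they lie in $[0,1].$ Since $\hS_k(u_0)=1,$
\begin{equation}\label{eq:products}
 \hS_k(t)=\prod_{j=1}^n p_{j,k},\qquad \KM(t)=\prod_{j=1}^n p_j.
\end{equation}

\textbf{Step 2:} We compare the factors. Fix $j$ and $k\ge2,$ and abbreviate
\begin{equation*}
 r\coloneqq\rho(u_j)\ge1,\qquad
 w\coloneqq\sum_{\substack{t_i\le u_{j-1}\\ \delta_i=0}}\frac{\hS_k(u_{j-1})}{\hS_k(t_i)}\in[0,c].
\end{equation*}
No observed time lies strictly between $u_{j-1}$ and $u_j,$ so \eqref{eq:iter} gives
\begin{equation*}
 m\,\hS_{k+1}(u_{j-1})=r+w,\qquad m\,\hS_{k+1}(u_j)=r\,p_j+w\,p_{j,k}.
\end{equation*}
For the second equality, note that each of the $r-\eta(u_j)=r\,p_j$ individuals who are either observed beyond $u_j$ or censored at $u_j$ contributes $1,$ while those censored earlier contribute $w\,p_{j,k}$ in total. Dividing the second equality by the first, we obtain
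\begin{equation}\label{eq:key}
 p_{j,k+1}=\frac{r\,p_j+w\,p_{j,k}}{r+w},\qquad\text{that is,}\qquad
 p_{j,k+1}-p_j=\frac{w}{r+w}\,(p_{j,k}-p_j).
\end{equation}
For all $j$ and $k$ we have $0\le\frac{w}{r+w}\le\frac{c}{c+1},$ and hence $|p_{j,k}-p_j|\le\left(\frac{c}{c+1}\right)^{k-2}$ for $k\ge3.$ As the factors in~\eqref{eq:products} lie in $[0,1],$ exchanging them one at a time yields
\begin{equation*}
 \left|\hS_k(t)-\KM(t)\right|\le\sum_{j=1}^n|p_{j,k}-p_j|\le m\left(\frac{c}{c+1}\right)^{k-2},
\end{equation*}
which is~\eqref{eq:rate}.

\textbf{Step 3:} We deduce existence and uniqueness. By~\eqref{eq:positive} we may let $k\to\infty$ in~\eqref{eq:iter} for $t<t_m,$ so $\KM$ satisfies~\eqref{eq:self} on $(-\infty,t_m).$ Continuing it by zero on $[t_m,\infty),$ where both sides of~\eqref{eq:self} then vanish, gives a solution on all of $\rls.$ Conversely, let a survival function $\hS$ satisfy~\eqref{eq:self} on $(-\infty,t_m),$ and take $\hS_1\coloneqq\hS.$ Since \eqref{eq:iter} evaluates $\hS_k$ only at times up to $t,$ all iterates equal $\hS$ on $(-\infty,t_m).$ By~\eqref{eq:rate}, $\hS=\KM$ there.
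\end{proof}

The identity~\eqref{eq:key} has a statistical meaning. The risk set after time $u_{j-1}$ consists of $r$ observed individuals, of whom a proportion $p_j$ survive beyond $u_j,$ and of an imputed mass $w,$ of which a proportion $p_{j,k}$ survives. The weight $w/(r+w)$ thus plays the role of the fraction of missing information, which governs the local speed of the EM algorithm in Dempster, Laird and Rubin~\cite{dlr}.

\begin{exa}[Sharpness of the rate]
The ratio $c/(c+1)$ in~\eqref{eq:rate} cannot be lowered in general. Let $c\ge1$ and $m=c+1,$ with $c$ observations censored at time $0$ and one event at time $2.$ Then $\KM(1)=1.$ Choose a starting point with $\hS_1(0)=1$ and $\hS_1(1)=0.$ By~\eqref{eq:iter}, for every $k\in\nat,$
\begin{equation*}
 \hS_k(0)=1,\qquad \hS_{k+1}(1)=\frac{1+c\,\hS_k(1)}{c+1},\qquad\text{and so}\qquad
 \KM(1)-\hS_k(1)=\left(\frac{c}{c+1}\right)^{k-1}.
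\end{equation*}
\end{exa}

\end{document}
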